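# THE LEAST EMPIRICAL DISCREPANCY OVER LOWER LAYERS UNDER A HAUSDORFF MEASURE CONDITION, AND TWO INTEGRAL TESTS

Claude

*Autonomous unpublished manuscript*

Let $D_n$ be the empirical discrepancy over lower layers of an i.i.d. sample from a distribution $\mu$ on $\mathbb R^\beta$, $\beta\ge2$, and let $h(r)=r^2\varphi(\log 1/r)$ with $\varphi$ nondecreasing and doubling. If $\mu$ is not carried by a set of Hausdorff $h$-measure zero, then $\sqrt n\,ED_n$ is at least of order $\int_1^{\log n}u^{-1/4}\varphi(u)^{-1/2}du$. An example attains this order for every such $\varphi$ and $\beta$. In particular, for $h(r)=r^2(\log 1/r)^{3/2}(\log\log 1/r)^b$, some distribution of this kind obeys the bounded law of the iterated logarithm over lower layers if and only if $b\ge1$, and some distribution of this kind obeys the central limit theorem if and only if $b>2$.

*Key words and phrases.* Lower layers, empirical discrepancy, law of the iterated logarithm, Donsker class, Hausdorff measure.

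## 1. Introduction

Let $\{T_k\}$ be i.i.d. random vectors in $\mathbb R^\beta$, $\beta\ge2$, with distribution $\mu$ and empirical measures $\mu_n$. Let $\{X_k\}$ be independent centered random variables, independent of $\{T_k\}$. Write $\mathscr L$ for the lower layers, that is, the Borel sets which are closed downward in the coordinate-wise order, and put

$$D_n=\sup_{L\in\mathscr L}|\mu_n(L)-\mu(L)|,\qquad M_n=\sup_{L\in\mathscr L}\Big|\sum_{k\le n}X_k\chi_L(T_k)\Big|\Big/n .$$

Following work of Blum (1955), DeHardt (1971) and Steele (1978), Wright (1981) determined all $\mu$, singular ones included, for which $D_n\to0$ a.s. His condition is that neither $\mu$ nor any of its marginals has a continuous part which charges a strictly decreasing graph. Under it, $P[D_n\ge\epsilon]$ is exponentially small. He closed by asking about the law of the iterated logarithm for $\beta=2$, noting that its failure for $\beta>2$ follows from Steele (1977).

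For the uniform distribution on the square, Dudley (1982) showed that this law fails, as does the central limit theorem. The true order in that case is

$$ED_n\asymp n^{-1/2}(\log 2n)^{3/4}.\tag{1}$$

The lower bound is due to Shor (1986) and the upper bound to Leighton and Shor (1989) and Rhee and Talagrand (1988); see also Coffman and Shor (1991). Cheng, Otto and Palmieri (2026) have proved that a limiting constant exists in a related problem for planar white noise. These results concern Lebesgue measure. At the other extreme, both limit theorems hold when $\mu$ is carried by an increasing curve.

So Wright's convergence can be improved to the classical rates for some thin distributions, and the question is how thin they must be. We answer it for the gauges $r^2\varphi(\log1/r)$ with $\varphi$ nondecreasing and doubling. We prove a lower bound for every $\mu$ that is not carried by a null set of the corresponding Hausdorff measure, with no further regularity assumed, and we show by example that the bound is attained. Two exact integral tests follow. Neither depends on $\beta$.

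The lower bound starts from the method of Dudley (1982), Ajtai, Komlós and Tusnády (1984) and Shor (1986), in which a graph is pushed up or down at successive scales according to the data. A change of slope $\sigma_j$ at scale $j$ gains about $(\sigma_j/\varphi(j))^{1/2}$, and the method requires $\sum\sigma_j^2$ to be bounded. For $\varphi(u)=u^{3/2}$ this allows only $(\log\log n)^{3/4}$, whereas the answer is $\log\log n$. The new step is to flatten the graph each time the density of $\mu$ has grown by a fixed factor, without changing the chance that the graph passes near a given point. The flattening maps are built from a variant of the width functions of Alberti, Csörnyei and Preiss (2005).

## 2. Results

Throughout, $\varphi:[0,\infty)\to[1,\infty)$ is nondecreasing and $\sup_{u\ge1}\varphi(2u)/\varphi(u)<\infty$. The letters $c,C$ denote positive constants which do not depend on $n$. Thus $\varphi(v)\le C(v/u)^C\varphi(u)$ for $1\le u\le v$. Set

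$$h(r)=r^2\varphi(\log 1/r)\quad(0<r\le1),\qquad \Gamma(n)=\int_1^{\log n}\frac{du}{u^{1/4}\varphi(u)^{1/2}}\quad(n\ge3).$$

Call $\mu$ *$h$-singular* if it is carried by a Borel set of Hausdorff $h$-measure zero. We say that $\mu$ obeys the LIL if $\limsup (n/\log\log n)^{1/2}D_n<\infty$ a.s., and that it obeys the CLT if $\mathscr L$ is a Donsker class for $\mu$. Balls $B(t,r)$ are open. For the symmetrization, contraction and Gaussian concentration inequalities, see Ledoux and Talagrand (1991).

**EXAMPLE.** Let $q_0=0$ and $q_j=\min(q_{j-1}+1,\lfloor\log_2\varphi(j)\rfloor)$. Then $q_j$ is the least of $j$ and the numbers $\lfloor\log_2\varphi(l)\rfloor+j-l$, $1\le l\le j$. Since $\varphi(j)\le C(1+j-l)^C\varphi(l)$, we have $2^{q_j}\asymp\varphi(j)$.

Let $Y\in[0,1)$ have independent binary digits, the $j$th being $0$ if $q_j>q_{j-1}$ and a fair bit otherwise. Its law charges $2^{j-q_j}$ dyadic intervals of length $2^{-j}$, all equally. With $U$ uniform on $[0,1)$ and independent of $Y$, let $\mu_\varphi$ be the distribution of
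$$(U+Y,U,\dots,U).$$
Then $\mu_\varphi(B(t,r))\le Ch(r)$ for all $t$ and $r\le1$. Hence $\mu_\varphi$ vanishes on sets of $h$-measure zero and is not $h$-singular.

**THEOREM 1.** *Let $\beta\ge2$. There is a distribution on $\mathbb R^\beta$ which is not $h$-singular and obeys the LIL if and only if $\Gamma(n)=O((\log\log n)^{1/2})$. There is one which is not $h$-singular and obeys the CLT if and only if $\Gamma$ is bounded. In each case $\mu_\varphi$ is such a distribution whenever one exists.*

**PROOF.** Changing one observation changes $nD_n$ by at most one. So, by the bounded differences inequality (McDiarmid (1989)),
$$E\exp\{s(nD_n-nED_n)\}\le\exp(s^2n/8)\quad\text{for all real }s.$$
In particular $P[\sqrt nD_n\ge\sqrt nED_n-1]\ge1-e^{-2}$. Therefore the CLT forces $\sqrt nED_n=O(1)$, and the LIL forces $\sqrt nED_n=O((\log\log n)^{1/2})$.

The last condition also implies the LIL. Indeed, $nD_n$ is a submartingale, so Doob's inequality gives
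$$P\big[\max_{n\le N}nD_n>N\,ED_N+(N\log k)^{1/2}\big]\le k^{-2}\quad\text{for }N=2^k,$$
and the Borel–Cantelli lemma applies. Both assertions now follow from Theorem 2 below. ∎

Suppose, for instance, that $\varphi(u)=u^a(\log u)^b$ for large $u$, with $a>0$. Among the distributions which are not $h$-singular, the situation is as follows.

| | least order of $\sqrt n\,ED_n$ | LIL possible | CLT possible |
|---|---|---|---|
| $a<3/2$ | $(\log n)^{3/4-a/2}(\log\log n)^{-b/2}$ | no | no |
| $a=3/2,\ b<1$ | $(\log\log n)^{1-b/2}$ | no | no |
| $a=3/2,\ 1\le b<2$ | $(\log\log n)^{1-b/2}$ | yes | no |
| $a=3/2,\ b=2$ | $\log\log\log n$ | yes | no |
| $a=3/2,\ b>2$; or $a>3/2$ | $1$ | yes | yes |

In particular, already in the plane there are distributions which obey the LIL over lower layers but not the CLT.

**THEOREM 2.** *Let $\beta\ge2$.*

(i) *For $\mu=\mu_\varphi$ we have $ED_n\le C\Gamma(n)/\sqrt n$, and the same holds for $EM_n$ if the $X_k$ are uniformly bounded. If $\Gamma$ is bounded, then $\mu_\varphi$ obeys the CLT.*

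(ii) *If $\mu$ is any distribution on $\mathbb R^\beta$ which is not $h$-singular, then $ED_n\ge c\,\Gamma(n)/\sqrt n$ for all large $n$, with $c$ depending on $\mu$ and $\varphi$. A bound of the same order holds for $EM_n$ if $\inf_kE|X_k|>0$.*

**PROOF.** Let $\{\epsilon_k\}$ be independent fair signs, independent of the sample, and let $\mathcal R_n=E\sup_L|\sum_{k\le n}\epsilon_k\chi_L(T_k)|$. Symmetrization and contraction give

$$\mathcal R_n\le2nED_n+\sqrt n,\qquad \tfrac12\inf_kE|X_k|\;\mathcal R_n\le nEM_n\le2\sup_k\|X_k\|_\infty\,\mathcal R_n.\tag{2}$$

We begin with (i), for which we need a Gaussian form of the upper bound in (1).

**LEMMA 1.** *Let $g_e$, $e\in\{1,\dots,N\}^2$, be independent standard normal variables. Then $W_N=E\max_D|\sum_{e\in D}g_e|\le CN(\log2N)^{3/4}$, where $D$ ranges over the lower sets of the grid.*

**PROOF.** Take $N^2$ independent uniform points $U_k$ in the unit square. By (1) and symmetrization, for every set $I$ of indices,
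$$E\sup_L\Big|\sum_{k\in I}\epsilon_k\chi_L(U_k)\Big|\le C|I|^{1/2}(\log2N)^{3/4}.$$
Writing standard normal multipliers as $g_k=\epsilon_k\int_0^\infty\chi_{\{|g_k|>s\}}ds$ and integrating, we obtain $E\sup_L|\sum_k g_k\chi_L(U_k)|\le CN(\log2N)^{3/4}$. Given the points, the sums of the $g_k$ over the $N^2$ grid cells are distributed as $\sqrt{n_e}\,g_e$, where $n_e$ are the cell counts. Since $E\sqrt{n_e}\ge1/2$, Jensen's inequality completes the proof. ∎

Let $\pi$ be the law of $(Y,U)$ and $\pi_n$ its empirical measure. Identify $L\in\mathscr L$ with its preimage in the $(y,u)$ square $[0,1)^2$. This preimage is a lower set of the square. Moreover, with $(y,u)$ it contains every $(y',u')$ such that $u'\le u-|y-y'|$. So in each column of dyadic squares of side $2^{-j}$, at most two squares meet both $L$ and its complement. Let $L_j$ be the union of the squares of that side which lie in $L$.

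A charged square of side $2^{-j}$ has mass $p_j=2^{q_j-2j}$. For large $n$ let $J$ be the last index with $np_J\ge\log n$, so that $J\asymp\log n$ and $np_J\le4\log n$. By Chernoff's bound, for $j\le J$ the largest number $n_j^*$ of observations in a square of side $2^{-j}$ satisfies $En_j^*\le Cnp_j$.

Let $1\le j<l\le\min(2j,J)$ and $N=2^{l-j}$. Attach standard normal multipliers to the observations and condition on the observations. In a square of side $2^{-j}$, consider the largest absolute sum of the multipliers over a lower set of its $N\times N$ subgrid. This maximum has mean at most $(n_l^*)^{1/2}W_N$, and it is a Lipschitz function of the multipliers with constant $N(n_l^*)^{1/2}$. By Lemma 1 and Gaussian concentration, the largest of these maxima among the $2^j$ squares of a column has mean at most $CN(n_l^*)^{1/2}j^{3/4}$. Summing over the charged columns and symmetrizing,

$$\sqrt n\,E\sup_L|(\pi_n-\pi)(L_l\setminus L_j)|\le C2^{j-q_j}Np_l^{1/2}j^{3/4}\le Cj^{3/4}\varphi(j)^{-1/2}.$$

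Also $n|(\pi_n-\pi)(L\setminus L_J)|\le2^{J-q_J+1}(n_J^*+np_J)$, and the right side has mean at most $C(nJ/\varphi(J))^{1/2}$. Hence, whenever $2^m\le J$,

$$\sqrt n\,E\sup_L|(\pi_n-\pi)(L\setminus L_{2^m})|\le C\sum_{k\ge m,\ 2^k\le J}2^{3k/4}\varphi(2^k)^{-1/2}.\tag{3}$$

For fixed $m$ there are only finitely many sets $L_{2^m}$. Taking $m=0$ and comparing the sum with an integral gives $\sqrt nED_n\le C\Gamma(n)$, and (2) gives the bound for $M_n$. If $\Gamma$ is bounded, the right side of (3) tends to zero as $m\to\infty$, uniformly in $n$. The empirical process is then uniformly approximated by finite-dimensional ones, and the CLT follows. This proves (i).

We turn to (ii), and choose $J$ and the other auxiliary quantities afresh. For a Borel set $S$ put
$$V(S)=E\sup_L\sum_{k\le n}\epsilon_k\chi_{L\cap S}(T_k).$$
If $\Gamma$ is bounded, the claim for $D_n$ follows by considering a single lower layer with $0<\mu(L)<1$. So by (2) it suffices to prove $V(\mathbb R^\beta)\ge c\sqrt n\,\Gamma(n)$.

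Call two sets *incomparable* if no point of one is comparable with a point of the other. If $S_1,\dots,S_p\subset S$ are pairwise incomparable, then
$$V(S)\ge\sum_lV(S_l).\tag{4}$$
Indeed, $V$ is monotone by Jensen's inequality. Also, given lower layers $L_l$, the lower layer generated by the observations in $\bigcup(L_l\cap S_l)$ contains no other observation in $\bigcup S_l$.

Let $r_j=16^{-j}$. By Vitali's covering lemma, the set where $\sup_j\mu(B(t,r_j))/h(r_j)=\infty$ has $h$-measure zero. So there are a Borel set $S_0$ with $\mu(S_0)>0$ and a nondecreasing sequence $\varphi_j\ge1$ of powers of two, with $\varphi_j\asymp\varphi(j)$, such that
$$\mu(S_0\cap B(t,r_j))\le\varphi_jr_j^2\qquad\text{for all }t\text{ and all }j\ge1.\tag{5}$$

Let $J=\lfloor\log_{256}n\rfloor$, so that $nr_J^2\ge1$. For $j\le J$ let $j^*$ be the largest $l\le J$ with $\varphi_l=\varphi_j$, and set
$$a_j=(j^*)^{-1/4}\varphi_j^{-1/2},\qquad\tau_i=\sum_{j=i}^Ja_j .$$
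Applying $\sum_{p<j\le q}j^{-1/4}\le\frac43(q-p)q^{-1/4}$ on each interval where $\varphi_j$ is constant, we see that $\tau_1\ge c\,\Gamma(n)$.

A *piece of rank $i$*, $1\le i\le J$, is a Borel set $S\subset S_0$ of positive measure which lies in a ball of radius $r_i$. Let
$$c_*=\inf\frac{r_iV(S)}{\sqrt n\,\mu(S)\,\tau_i},$$
the infimum being over all ranks and pieces. We shall show that $c_*\ge c$. Applied to a fixed piece of rank one, this proves (ii).

If $Z$ is a sum of $N$ fair signs, with $N$ random and independent of the signs, then Khintchine's and Hölder's inequalities give
$$EZ^+\ge cE\sqrt N\ge c(EN)^{3/2}(EN^2)^{-1/2}.\tag{6}$$
Using only $L=\emptyset$ and $L=\mathbb R^\beta$, we deduce from (5) and (6) that every piece of rank $i$ satisfies
$$V(S)\ge c\sqrt n\,\mu(S)\,r_i^{-1}\varphi_i^{-1/2}.\tag{7}$$

In particular $c_*>0$. Fix a piece $S$, of rank $i$, whose ratio is less than $2c_*$. Let $I$ be the last index with $\tau_I\ge\tau_i/2$, so that $\sum_{j=i}^Ia_j\ge\tau_i/2$. Write
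$$\nu=\mu|_S,\qquad R=r_i,\qquad\rho_*=r_I,\qquad S\subset B(t_0,R).$$
A ball of radius $\rho\ge\rho_*$ meets $S$ in a null set or in a piece of some rank $j\in[i,I]$ with $r_j\le16\rho$. So (4) and the choice of $S$ show that
$$\sum_l\nu(B_l)/\rho_l\le64\,\nu(S)/R\tag{8}$$
for every finite family of pairwise incomparable balls $B_l$ with radii $\rho_l\ge\rho_*$. We call such families *admissible*.

The rest of the proof uses (5) and (8) to establish
$$V(S)\ge c\sqrt n\,\nu(S)R^{-1}\big(\tau_i/2-C\varphi_i^{-1/2}\big),\tag{9}$$
with constants which do not depend on $n$, $S$ or $i$. Together, (7) and (9) give $c_*\ge c$.

Use orthonormal coordinates $t=(x,z)$, where $x\in\mathbb R^{\beta-1}$ and $z$ is measured along $(1,\dots,1)$, and let $z_0$ be the height of $t_0$. If $t'\le t$, then $|t-t'|\le\sqrt\beta\,(z-z')$. So $\{z\le f(x)\}$ is a lower layer whenever $f$ has Lipschitz constant at most $\beta^{-1/2}$. Put
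$$\lambda=1/(4\sqrt\beta),\qquad K=2/\lambda,\qquad K'=2200K,\qquad A=4000K^4K'.$$
Two balls of radii $\rho,\rho'$ are incomparable if they contain points $p,p'$ with
$$|z(p)-z(p')|\le\lambda|p-p'|\quad\text{and}\quad|p-p'|\ge K(\rho+\rho').\tag{10}$$
For then two points, one from each ball, differ in height by at most $2\lambda|p-p'|$ and are at least $(1-\lambda)|p-p'|$ apart.

The first step is a local form of (8).

**LEMMA 2.** *There is a Borel set $F\subset S$ with $\nu(F)\ge\nu(S)/2$ such that, for $t\in F$ and $s\le16KR$, every admissible family inside $B(t,s)$ satisfies*
$$\sum_l\nu(B_l)/\rho_l\le K'\nu(B(t,10Ks))/s .$$

**PROOF.** For each $t\in S$ at which this fails, choose a witnessing radius $s$. Necessarily $s\ge\rho_*$. Vitali's lemma selects finitely many disjoint balls $B(t_\alpha,2Ks_\alpha)$ such that the balls $B_\alpha^*=B(t_\alpha,10Ks_\alpha)$ cover all these points.

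By (10), those $B(t_\alpha,s_\alpha)$ which meet a given hyperplane $z=\zeta$ are pairwise incomparable. Applying (8) to the union of their witnessing families gives
$$K'\sum_{\alpha:\,|z(t_\alpha)-\zeta|<s_\alpha}\nu(B_\alpha^*)/s_\alpha\le64\,\nu(S)/R .$$
Integration over $|\zeta-z_0|\le17KR$ yields $\sum\nu(B_\alpha^*)\le\nu(S)/2$. Take $F=S\setminus\bigcup B_\alpha^*$. ∎

Let $m_0$ be the least integer $m\ge0$ with $A^mR^2\ge\nu(S)$. For $m>m_0$, call $B(t',\rho)$ *$m$-heavy* if $t'\in F$, $\rho\ge\rho_*$ and $\nu(B(t',\rho))\ge A^m\rho^2$. Define
$$d_{m_0}\equiv R,\qquad d_m(t)=\sup\{(\rho-|t-t'|)^+:B(t',\rho)\text{ is }m\text{-heavy}\},\qquad G_m=\{d_m>0\},$$
where $\sup\emptyset=0$. Each $d_m$ is 1-Lipschitz. A heavy ball has radius at most $R/\sqrt A$, so $G_m\subset B(t_0,2R)$ for $m>m_0$. For such $m$, dilating an $(m+1)$-heavy ball by $\sqrt A$ gives an $m$-heavy ball. Hence $d_{m+1}\le d_m/16$ for all $m\ge m_0$. By definition,
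$$\nu(B(t,\rho))\le A^{m+1}\rho^2\quad\text{if }t\in F,\ \rho\ge\rho_*\text{ and }\rho>d_{m+1}(t).\tag{11}$$

We next show that $G_{m+1}$ is thin in the horizontal directions. For $1\le k<\beta$ write a point as $(x_k,y)$, where $y=(x^{(k)},z)$ collects the other coordinates, and put $\|y\|=\lambda|x^{(k)}|+|z|/\lambda$. A *$k$-curve of length $\ell$* is a map $\gamma(\xi)=(\xi,y(\xi))$ on a closed interval of length $\ell$, with $y(\cdot)$ 1-Lipschitz for this norm. Its Euclidean diameter is at most $K\ell$.

**LEMMA 3.** *Let $m>m_0$. If a $k$-curve of length $\ell>0$ lies in $G_{m+1}$ for at least half of its parameter interval, then $d_m\ge K\ell$ at all of its points.*

**PROOF.** If the curve meets an $(m+1)$-heavy ball of radius $\rho\ge\ell$, then on the curve $d_m\ge\sqrt A\rho-\rho-K\ell\ge K\ell$.

Otherwise, for each $\xi$ with $\gamma(\xi)\in G_{m+1}$, choose an $(m+1)$-heavy ball containing $\gamma(\xi)$. Its radius $\rho_\xi$ is less than $\ell$. Apply Vitali's lemma to the intervals $(\xi-K\rho_\xi,\xi+K\rho_\xi)$. We obtain finitely many of the balls, with $\sum\rho_l\ge\ell/(20K)$, and by (10) they form an admissible family.

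Let $t'\in F$ be the center of one of them and let $s=2K\ell$. The balls and the curve lie in $B(t',s)$. Also $\ell\le8R$, because $G_{m+1}\subset B(t_0,2R)$. Lemma 2 gives
$$\nu(B(t',10Ks))\ge\frac{s}{K'}\cdot\frac{A^{m+1}\ell}{20K}=A^m(10Ks)^2 .$$
So $B(t',10Ks)$ is $m$-heavy, and $d_m\ge10Ks-s\ge K\ell$ on the curve. ∎

**LEMMA 4.** *For $m>m_0$ there is a Lipschitz map $w:\mathbb R^\beta\to\mathbb R^{\beta-1}$ such that $|w|\le d_m/2$ everywhere, $\|D_xw\|\le4$ and $|\partial_zw|\le8\beta$ a.e., and*
$$\langle(D_xw)e,e\rangle\ge|e|^2/2\quad\text{for all }e\in\mathbb R^{\beta-1},\text{ a.e. on }G_{m+1}.$$

**PROOF.** Define the $k$th component by
$$w_k(x_k,y)=\sup\Big\{\int_a^{x_k}\big(2\chi_{G_{m+1}}(\gamma(\xi))-1\big)d\xi-2\|y(x_k)-y\|\Big\},$$
where the supremum is over all $a\le x_k$ and all $k$-curves on $[a,x_k]$. A curve of length zero shows that $w_k\ge0$.

Suppose a curve of length $\ell$ gives a positive value at $t$. Then that value is at most $\ell$, Lemma 3 applies to the curve, and the curve ends within Euclidean distance $K\ell/4$ of $t$. So $d_m(t)\ge K\ell/2$. Hence $w_k\le\lambda d_m$, which gives the bound on $|w|$.

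Clearly $w_k$ is 2-Lipschitz in $y$ for $\|\cdot\|$. Prolonging a curve with constant $y$, or truncating it, shows that
$$-\delta\le w_k(x_k+\delta,y)-w_k(x_k,y)\le3\delta\qquad(\delta>0).$$
Suppose now that the segment from $(x_k,y)$ to $(x_k+\delta,y)$ lies in $G_{m+1}$. Prolong any curve by moving toward $y$ at unit speed and staying at $y$ on arrival. Its value increases at rate at least $2-1$ before arrival and at rate $1$ afterward. So the increment above is at least $\delta$.

Thus, a.e., the diagonal entries of $D_xw$ lie in $[-1,3]$, and they lie in $[1,3]$ on the open set $G_{m+1}$. The off-diagonal part has norm at most $2\lambda\sqrt\beta=1/2$, and $|\partial_zw|\le2\sqrt\beta/\lambda=8\beta$. ∎

With this $w$ define the flattening map
$$\Phi_m(x,z)=(x-w(x,z)/32,\ z).$$
It is bi-Lipschitz, it preserves heights, and it moves each $t$ by at most $d_m(t)/64$. Its horizontal derivative $\mathrm{Id}-D_xw/32$ has norm at most $9/8$ a.e. On $G_{m+1}$ the norm is a.e. at most $(1-\frac1{32}+\frac1{64})^{1/2}\le127/128$.

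We now choose the sizes of the perturbations. Let $\kappa\in(0,1)$ be a small constant, to be fixed in terms of $\beta$ alone. For $m\ge m_0$ and those $j\in[i,I]$ with $\varphi_j\ge A^{m-1}$, put
$$\sigma_{m,j}=\kappa(j^*)^{-1/2}A^{m-1}/\varphi_j,\qquad\delta_{m,j}=\sigma_{m,j}r_j,$$
$$F_{m,j}=\{t\in F:\ 10\sqrt\beta\,r_j\le d_m(t),\ \ \delta_{m,j}\ge100\max(d_{m+1}(t),\rho_*)\}.$$
For other pairs let $F_{m,j}=\emptyset$. The $\varphi_j$ are powers of two, and the value $\varphi_j$ is taken at most $j^*$ times. Hence
$$\sum_j\sigma_{m,j}^2\le2\kappa^2,\qquad\delta_{m,j+1}\le\delta_{m,j}/16,\qquad(\sigma_{m,j}/A^{m+1})^{1/2}=\sqrt\kappa\,a_j/A.\tag{12}$$

**LEMMA 5.** $\displaystyle\sum_{m,j}a_j\nu(F_{m,j})\ge\nu(F)\big(\tau_i/2-C\varphi_i^{-1/2}\big).$

**PROOF.** Fix $t\in F$. Given $j\in[i,I]$, choose $m$ with $d_{m+1}(t)<r_j\le d_m(t)$. Then $A^{m-1}\le\varphi_j$. For $m=m_0$ this follows from (5) and the minimality of $m_0$. For $m>m_0$ there is an $m$-heavy ball with radius in $(r_{j+1},R]$, and (5) gives $A^m\le256\varphi_j$.

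Consider the indices $j$ with a given value $j^*=q$. For these, $m\le C\log2q$ and $\sigma_{m,j}\ge cq^{-C}$. If $t\notin F_{m,j}$, then $r_j$ is within a factor $Cq^C$ of one of $d_m(t)$, $d_{m+1}(t)$ and $\rho_*$. So at most $C(\log2q)^2$ of these indices have $t\notin F_{m,j}$. Their weights $a_j$ add up to at most
$$C(\log2q)^2q^{-1/4}\varphi_q^{-1/2}\le C\varphi_q^{-1/2}.$$
Different values of $q$ give different powers of two $\varphi_q\ge\varphi_i$, so the total weight lost is at most $C\varphi_i^{-1/2}$. Now integrate over $t\in F$. ∎

Either the even or the odd values of $m$ contribute at least half of the sum in Lemma 5. Call *stages* the integers $m\ge m_0$ of that parity, up to the last one for which some $F_{m,j}$ is nonempty. (If there is none, (9) is trivial.) At each stage we build a random function from two parts.

The first part is a random tilt. Choose a maximal set of points $t_\alpha$ in $F\cap\{d_m\ge\rho_*\}$ such that the balls $B(t_\alpha,d_\alpha/100)$ are disjoint, where $d_\alpha=d_m(t_\alpha)$. This set is finite. Since $d_m$ is 1-Lipschitz, the balls $B(t_\alpha,d_\alpha/49)$ cover $F\cap\{d_m\ge\rho_*\}$, and the overlap of the balls $B(t_\alpha,d_\alpha/2)$ is bounded in terms of $\beta$. Fix a smooth $\psi$ which equals one on $B(0,1/4)$ and is supported in $B(0,1/2)$. Set
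$$g_m^0(t)=\kappa\sum_\alpha\psi\Big(\frac{t-t_\alpha}{d_\alpha}\Big)\big(d_\alpha\zeta_\alpha+\zeta_\alpha'\cdot(t-t_\alpha)\big),$$
with $\zeta_\alpha$ uniform on $[-1,1]$ and $\zeta'_\alpha$ uniform on the unit ball.

The second part is a sum of bumps. For each $j$ take a grid of cubes $Q$ of side $r_j$. By averaging, it can be translated so that the concentric cubes $Q'$ of half the side contain at least $2^{-\beta}$ of the $\nu$-measure of $F_{m,j}$. Let $\mathscr Q_{m,j}$ be the finite set of cubes for which $F_Q=F_{m,j}\cap Q'$ is nonempty. On such a cube $d_m\ge r_j$, and the cube lies in one of the balls $B(t_\alpha,d_\alpha/4)$.

Let $\psi_Q$ be a rescaled copy of a fixed smooth function with values in $[0,1]$, equal to one on $Q'$ and supported in the interior of $Q$. Given signs $\xi_Q$, put $\Sigma_{m,i}=0$ and
$$\Sigma_{m,j+1}=\Sigma_{m,j}+\delta_{m,j}\sum_{Q\in\mathscr Q_{m,j}\text{ active}}\xi_Q\psi_Q,\qquad g_{m,j}=g^0_m+\Sigma_{m,j}.$$
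Here $Q\in\mathscr Q_{m,j}$ is *active* if $|\nabla\Sigma_{m,j}|\le\eta/2$ at its center, where $\eta=10^{-6}/\beta$.

For the present, take the signs to be fair, and take all signs and tilt variables at all stages to be independent. If $\kappa$ is small enough, then
$$|g_{m,j}|\le d_m/64,\qquad|\nabla g_{m,j}|\le\eta,\qquad Eg_{m,j}(t)=0,\qquad P[Q\text{ is active}]\ge1/2,\tag{13}$$
and the first two bounds hold for every choice of signs and tilts.

To check this, note that $|g_m^0|\le C\kappa d_m$, $|\nabla g_m^0|\le C\kappa$ and $|\Sigma_{m,j}|\le2\kappa d_m$, with $C$ depending on $\beta$ only. On a cube of side $r_j$ the oscillation of $\nabla\Sigma_{m,j}$ is at most $C\sum_{l<j}\sigma_{m,l}r_j/r_l\le C\kappa$. Considering the last active cube which contains a given point, we get $|\nabla\Sigma_{m,j}|\le\eta/2+C\kappa$. Finally, $\Sigma_{m,j}(t)$ and its gradient are martingales in $j$, and $E|\nabla\Sigma_{m,j}(t)|^2\le C\kappa^2$ by (12). Chebyshev's inequality gives the last claim in (13).

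Let $\Psi_{m,j}(x,z)=(x,z+g_{m,j}(x,z))$ and $\Psi_m=\Psi_{m,I+1}$. At the first stage put $v_m(x,z)=z$, and continue by
$$v_{m+2}=v_m\circ\Psi_m\circ\Phi_{m+1}.$$
Let $v$ be the function obtained after the last stage. Each map with index $l$ moves a point $p$ by at most $d_l(p)/64$, and $d_{l+1}\le d_l/16$. Backward induction therefore gives
$$|\Theta(p)-p|\le d_m(p)/10\tag{14}$$
for every composition $\Theta$ of these maps whose indices are at least $m$ and increase from left to right. This remains true if the rightmost factor is some $\Psi_{l,j}$.

Let $\theta$ be uniform on $[z_0-3R,z_0+3R]$ and independent of everything else.

**LEMMA 6.** *For every choice of signs and tilts, $L=\{v\le\theta\}$ is a lower layer, and $v_m(x,z)-\theta$ has the sign of $z-f_m(x)$ for a function $f_m$ with Lipschitz constant at most $1/2$. For each $x$, the law of $f_m(x)$ has constant density $1/(6R)$ on $(z_0-2R,z_0+2R)$.*

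**PROOF.** Say that a Lipschitz function $u$ has slope at most $s$ on a set if $|\nabla_xu|\le s\,\partial_zu$ a.e. there. Let $s_0=10^{-3}/\beta$. We show by induction that $\partial_zv_m$ is bounded away from zero, and that $v_m$ has slope at most $s_0$ on $G_m$ and at most $2s_0$ everywhere. The maps are bi-Lipschitz, so the chain rule holds a.e.

The map $\Psi_m$ sends $G_m$ into itself and fixes all other points. By (13), the slope of $v_m\circ\Psi_m$ on $G_m$ is at most $(s_0+\eta)/(1-\eta)\le1.002s_0$. Off $G_m$ the gradient is a.e. unchanged.

Similarly, $\Phi_{m+1}$ sends $G_{m+1}$ into itself and fixes all other points. On $G_{m+1}$, composition with it multiplies the vertical derivative by at least $1-1.002s_0\cdot8\beta/32\ge0.999$. It multiplies the length of the horizontal gradient by at most $9/8$, and by at most $127/128$ on $G_{m+2}$. Since $1.002\cdot\frac98<2\cdot0.999$ and $1.002\cdot\frac{127}{128}<0.999$, the induction is complete. So the level sets of $v_m$ and $v$ are graphs of $2s_0$-Lipschitz functions, which proves the first statement.

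Next, $Ev_m(x,z)=z$ at every point. Indeed, if this holds for $v_m$, then by independence $Ev_{m+2}(t)$ is the expected height of $\Psi_m(\Phi_{m+1}(t))$. That is the height of $t$, by (13) and because $\Phi_{m+1}$ is nonrandom and preserves heights. Also $|v_m(x,z)-z|\le R/10$ by (14). So for $|z-z_0|\le2R$,
$$P[f_m(x)\le z]=P[\theta\le v_m(x,z)]=(z-z_0+3R)/(6R).\qquad∎$$

Put $H_{m,j}(t)=z+g_{m,j}(t)-f_m(x)$. This function is 2-Lipschitz, increases in $z$ at rate at least $1/2$, and has the sign of $v_m\circ\Psi_{m,j}-\theta$. For $Q\in\mathscr Q_{m,j}$ define
$$\Lambda_Q=\{t\in F_Q:|H_{m,j}(t)|\le\delta_{m,j}/4\}$$
if $Q$ is active, and $\Lambda_Q=\emptyset$ otherwise. Order the cubes first by $m$, then by $j$, and then arbitrarily. The set $\Lambda_Q$ depends only on $\theta$, the tilts and the signs of earlier cubes.

**LEMMA 7.** *For every choice of $\theta$, tilts and signs, the sets $\Lambda_Q$ are pairwise disjoint. Moreover $\Lambda_Q\subset L$ if $\xi_Q=-1$, and $\Lambda_Q\cap L=\emptyset$ if $\xi_Q=1$.*

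**PROOF.** Let $t\in\Lambda_Q$ with $Q\in\mathscr Q_{m,j}$, and write $\delta=\delta_{m,j}$. By (12), for all $l>j$,
$$\xi_QH_{m,l}(t)\ge\delta-\delta/4-\delta/15>\delta/2 .$$
So $t$ lies in no later set of stage $m$, and $v_m\circ\Psi_m-\theta$ has the strict sign $\xi_Q$ on $B(t,\delta/4)$.

Since $d_{m+1}(t)\le\delta/100$, (14) shows that every composition of later maps sends $B(t,\delta/10)$ into $B(t,\delta/4)$. Hence $v-\theta$, and every $H_{m',l}$ with $m'>m$, has the strict sign $\xi_Q$ on $B(t,\delta/10)$. This proves the second claim.

If $t$ belonged to $\Lambda_{\tilde Q}$ with $\tilde Q\in\mathscr Q_{m',l}$ and $m'>m$, then $H_{m',l}$ would vanish at a point within distance $\delta_{m',l}\le d_{m'}(t)\le\delta/100$ of $t$. This is impossible. ∎

**LEMMA 8.** *For $Q\in\mathscr Q_{m,j}$ and $\delta=\delta_{m,j}$,*
$$E\nu(\Lambda_Q)\ge\frac{\delta\,\nu(F_Q)}{24R},\qquad E[\nu(\Lambda_Q)^2]\le CA^{m+1}\delta r_j\,E\nu(\Lambda_Q).$$

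**PROOF.** The function $f_m$ is independent of the variables of stage $m$. So by Lemma 6, for $t\in F_Q$,
$$P[t\in\Lambda_Q]=P[Q\text{ is active}]\cdot\delta/(12R).$$
With (13), this gives the first bound.

Let $t=(x,z)$ and $t'$ be distinct points of $F_Q$, and choose $\alpha$ with $Q\subset B(t_\alpha,d_\alpha/4)$. Both points can lie in $\Lambda_Q$ only if three events occur.

- The first is $|f_m(x)-z|\le d_\alpha$. It has probability at most $Cd_\alpha/R$.
- The second is $|H_{m,j}(t)-H_{m,j}(t')|\le\delta/2$. Given all variables other than $\zeta_\alpha$ and $\zeta'_\alpha$, this difference equals $\kappa\zeta'_\alpha\cdot(t-t')$ plus a constant. So the conditional probability is at most $C\delta/|t-t'|$.
- The third is $|H_{m,j}(t)|\le\delta/4$. Given $\zeta'_\alpha$ as well, $H_{m,j}(t)$ equals $\kappa d_\alpha\zeta_\alpha$ plus a constant. So the conditional probability is at most $C\delta/d_\alpha$.

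Together with the one-point formula, these bounds give
$$P[t,t'\in\Lambda_Q]\le C(\delta/R)\min(1,\delta/|t-t'|).$$
Since $t\in F_{m,j}$, (11) applies to all radii $\rho\ge\delta$. Summing over dyadic annuli, we get
$$\int_{F_Q}\min(1,\delta/|t-t'|)\,d\nu(t')\le CA^{m+1}\delta r_j.$$
Integration over $t\in F_Q$, together with the first bound, proves the second. ∎

It remains to let the data choose the signs. Take $\theta$ and the tilts independent of $\{T_k,\epsilon_k\}$, and go through the cubes in order. At $Q$, inspect the $\epsilon_k$ with $T_k\in\Lambda_Q$. Let $N_Q$ be their number and $Z_Q$ their sum, and set $\xi_Q=-\operatorname{sgn}Z_Q$, tossing a fair coin if $Z_Q=0$.

By Lemma 7 no $\epsilon_k$ is inspected twice. So, given the sample, $\theta$ and the tilts, the $\xi_Q$ are independent fair signs. Consequently Lemma 8 applies, and $\Lambda_Q$ is independent of $T_1,\dots,T_n$. Given $\Lambda_Q$, the count $N_Q$ is therefore binomial with parameters $n$ and $\nu(\Lambda_Q)$. Since $n\delta_{m,j}r_j\ge n\rho_*^2\ge1$, Lemma 8 yields
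$$EN_Q\ge cn\delta_{m,j}\nu(F_Q)/R,\qquad EN_Q^2\le CnA^{m+1}\delta_{m,j}r_j\,EN_Q .$$
By (6) and (12),
$$EZ_Q^+\ge c\sqrt n\,(\sigma_{m,j}/A^{m+1})^{1/2}\,\nu(F_Q)/R\ge c\sqrt n\,a_j\nu(F_Q)/R .$$

The $\epsilon_k$ which were never inspected have conditional mean zero given everything used to construct $L$. So Lemma 7 gives
$$V(S)\ge E\sum_{k\le n}\epsilon_k\chi_{L\cap S}(T_k)=\sum_QEZ_Q^+ .$$
The choice of the grids and of the stages, together with Lemma 5 and $\nu(F)\ge\nu(S)/2$, now gives (9). This proves (ii), and with it Theorem 2. ∎

Theorem 1 determines, among the gauges considered, exactly which kinds of singularity each limit theorem forces. It is not a criterion for an individual $\mu$: a continuous distribution on a strictly decreasing curve in the plane is $h$-singular for every such gauge, and its discrepancy does not tend to zero at all.
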